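# Smooth Maximum Likelihood Forces Selective Models in Sum-Product Trees with Indicator Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sum-product networks (SPNs) have maximum likelihood parameters in closed form. We ask which other SPNs do. We consider finite variables, indicator leaves and untied weights, and data giving positive frequency to every state in the network's support. We show that a sum-product tree has a continuously differentiable maximum likelihood estimator if and only if it represents the same set of distributions as some selective tree. Thus no smooth formula, however complicated, fits a tree model that ratios of counts cannot fit. For SPNs with shared nodes we prove the corresponding statement for rational estimators. In both cases the selective network has no more free weights than the original.

## 1. Introduction

Mixtures make a probabilistic model more expressive, but they usually make it harder to fit. Sum-product networks (Poon & Domingos, 2011) nest many mixtures, and their weights are normally trained by iterative methods. Peharz et al. (2014) identified an exception. If the children of every sum node have disjoint supports, the network is called *selective*, and its maximum likelihood (ML) weights are ratios of counts. Their structure learner relies on this to score each candidate tree exactly.

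Selectivity can cost an exponential factor in size, for exact representation (Bova et al., 2016) and for approximation (Leland & Choi, 2025). One would therefore like a weaker condition that still gives ML estimates in closed form, perhaps with roots or logarithms in place of ratios.

In this paper, we show that for trees with indicator leaves no such condition yields a new model. We do not fix a list of permitted operations. We assume only that the ML distribution is a continuously differentiable function of the positive data frequencies, and conclude that the model is that of a selective tree. Smoothness is ordinarily a weak property: every log-linear model has it, whether or not a formula for its estimator exists. For trees, it already forces the formula of Peharz et al. For networks with shared nodes, we obtain a selective network under the stronger assumption that the estimator is rational.

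Section 2 fixes the setting, section 3 presents the results, section 4 gives examples that delimit them, and section 5 concludes. All proofs are collected at the end. We write $\mathbf X$ for a set of $n$ random variables (RVs) with finitely many states, and $x,y$ for joint states. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise. The inner product is $u\cdot v$, the sum of the coordinates of $u$ is $|u|$, and $\delta_x$ is the point mass at $x$.

## 2. Sum-Product Networks

An SPN $\mathcal S$ is a rooted acyclic graph of weighted sums and products. Its leaves are indicators $\mathbb 1(X=k)$, so a learnable categorical leaf is a sum node over indicators. All our SPNs are complete (children of a sum have equal scopes) and decomposable (children of a product have disjoint scopes). Every sum edge has its own weight. The number of free weights is

$$d(\mathcal S)=\sum_{\mathsf S}\big(|\mathbf{ch}(\mathsf S)|-1\big),$$

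where $\mathsf S$ ranges over the sum nodes. In a *sum-product tree* (SPT), only leaves may have several parents.

The *inherent support* of a node is its support under positive weights, and $\Omega$ denotes that of the root. An SPN is *selective* if the children of each sum node have pairwise disjoint inherent supports.

**Definition 1.** *The* model *of an SPN is the set of distributions it represents as its normalized non-negative weights vary. Two SPNs are* equivalent *if they have the same model.*

It is convenient to drop normalization. If the root is not a sum, we put a sum node with one child above it. An *induced tree* contains the root, one child of each of its sums, and all children of each of its products (Zhao et al., 2016). Its leaves specify one state. The output of the network at $x$ is

$$f_x(w)=\sum_{T\text{ induced tree for }x}\ \prod_{e\text{ sum edge of }T}w_e .$$

We call $K=\{f(w):w\ge0\}\subseteq\mathbb R^\Omega$ the *cone* of the SPN. By local renormalization (Peharz et al., 2015), it consists of the non-negative multiples of the distributions in the model. In particular it is closed. Let $U=\mathbb R_{>0}^\Omega$. The positive part $K^\circ=K\cap U$ is dense in $K$.

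Data are vectors $u\in U$ of real counts. Put

$$\ell(u,q)=u\cdot\log q-|q| .$$

The maximizers of $\ell(u,\cdot)$ over $K$ are the ML distributions multiplied by $|u|$. The unique unconstrained maximizer is $q=u$.

**Definition 2.** *An* estimator *for $K$ is a map $\Phi:U\to K$ such that $\Phi(u)$ maximizes $\ell(u,\cdot)$ over $K$. It is* smooth *if it is continuously differentiable. It is* rational *if it agrees with a rational function wherever that function is defined.*

We ask only for the ML distribution, so the weights need not be identifiable. A smooth or rational formula for ML weights gives an estimator of the same kind.

In a selective SPN, each state of $\Omega$ has exactly one induced tree. Peharz et al. (2014) showed that the ML weights are

$$w_{\mathsf S,\mathsf C}=\frac{\#(\mathsf S,\mathsf C)}{\#(\mathsf S)},\tag{1}$$

where $\#$ adds up $u_x$ over the states whose tree uses the given edge or node. These counts are positive on $U$, so the estimator is both smooth and rational. Formula (1) also recovers positive normalized weights from the distribution they define. Hence a selective model has dimension exactly $d(\mathcal S)$, and no equivalent SPN has fewer free weights.

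## 3. The Limits of Closed Form Learning

### 3.1. Sum-Product Trees

Even uniqueness of the ML distribution restricts how much the children of a root sum can overlap.

**Proposition 1.** *Let $\mathcal S$ be an SPT whose root is a sum. If more than $d(\mathcal S)+1$ states lie in the inherent supports of two or more children of the root, then some $u\in U$ has two different ML distributions, and no estimator is continuous.*

For example, consider a tree with categorical leaves and a sum at the root, as produced by LearnSPN (Gens & Domingos, 2013). All states are shared. Its estimator must therefore jump unless the tree has at least as many free weights as the full joint table.

The proof shows that, when the ML distribution is always unique, the mass of each shared state is generically a free coordinate of the cone. If the estimator is also smooth, such a state can be split off as a separate branch. Repeating this gives our main result.

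**Theorem 1.** *An SPT has a smooth estimator if and only if it is equivalent to a selective SPT.*

The theorem covers every formula built from arithmetic operations, roots, exponentials and logarithms, provided that denominators are non-zero and the arguments of roots and logarithms are positive throughout $U$. It also covers smooth estimators that are only defined implicitly. Whenever such an estimator fits an SPT exactly, it computes the same distribution as (1) does on some selective tree.

### 3.2. Networks with Shared Nodes

The proof of Theorem 1 varies the children of a sum independently. This is impossible when they share descendants. For general SPNs we use unique factorization of polynomials instead.

**Theorem 2.** *For every SPN the following are equivalent.*

1. *It has a rational estimator.*
2. *Its model is log-linear, i.e. $\log K^\circ$ is an affine subspace.*
3. *It is equivalent to a selective SPN.*

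For instance, a fixed number of EM iterations from fixed positive weights computes a rational function of the data. It can be exact on all of $U$ only if the model is selective.

Size lower bounds for selective networks now become lower bounds for closed form learning. Bova et al. (2016) showed that the Sauerhoff function on $n$ Boolean variables has a decomposable negation normal form (DNNF) of size $O(n)$, whereas every deterministic DNNF for it has size $2^{\Omega(\sqrt n)}$.

**Corollary 1.** *There are distributions $P_n$ on $n$ binary RVs, for square $n$, that have SPNs of polynomial size and satisfy the following. Every SPN with a rational estimator, and every SPT with a smooth estimator, needs $2^{\Omega(\sqrt n)}$ free weights to contain $P_n$ in its model.*

The closest work to ours is in algebraic statistics. Huh (2014) proved that rational ML estimators are products of powers of linear forms, and Duarte et al. (2021) turned this into a characterization of statistical models. The first step in the proof of Theorem 2 is Huh's result, which we rederive in the form we need. Coons & Sullivant (2021) classified two-way quasi-independence models with rational estimators, and Coons et al. (2022) gave a sufficient condition for partition models. These papers concern rational estimators, while Theorem 1 assumes only one continuous derivative.

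Singularities and boundary estimates are known for particular latent variable models (Geiger et al., 2001; Kubjas et al., 2015). They do not account for Theorem 1, since a model free of both can still lack a smooth estimator (section 4). Our proof borrows two classical ideas. One is Terracini's lemma on the tangent spaces of mixtures. The other is the fixed point argument of Vlasov (1961) for sets with unique nearest points; see Bauschke et al. (2009) for such sets under Bregman distances.

## 4. Examples

**Continuity is not enough.** Mix a product distribution on $\{0,1\}^2$ with $\delta_{00}$. This SPT has

$$K^\circ=\{q\in U:\ q_{00}q_{11}\ge q_{01}q_{10}\}.$$

In the coordinates $\log q$, we maximize a strictly concave function over a half-space. The ML distribution is therefore $u/|u|$ if $u$ satisfies the inequality, and the product of the empirical marginals otherwise. This estimator is continuous and piecewise rational. The model is not log-linear, so no selective SPN is equivalent to it.

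**A smooth model is not enough.** Let two RVs have states $\{0,1,2\}$. Mix a product distribution on $\{0,1\}^2$ with one on $\{0,2\}^2$. Only the state $00$ is shared, and $K^\circ$ is the graph

$$q_{00}=\frac{q_{01}q_{10}}{q_{11}}+\frac{q_{02}q_{20}}{q_{22}}$$

over the other six coordinates. It is an analytic manifold without boundary, and positive normalized weights are identifiable. However, $\delta_{00}$ is nowhere tangent to it. By Lemma 2 below, some positive data have two ML distributions.

**The assumption on the leaves matters.** Mix the fixed distributions $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$ of one RV. The ML weight of the first is $u_1/(u_1+u_3)$, although the two endpoints of the model overlap. Thus the theorems fail for arbitrary frozen leaves.

## 5. Conclusion

For trees with indicator leaves and untied weights, selectivity marks the exact limit of smooth ML estimation, up to equivalence of networks. With shared nodes, it marks the exact limit of rational ML estimation. A learner that needs such estimators loses no models, and spends no additional weights, by considering only selective networks. This refers to general selectivity, which is broader than the regular selectivity used in the search of Peharz et al. (2014).

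We have not determined whether a smooth estimator forces a selective model when nodes are shared. By Theorem 2, it would suffice to show that the model is then log-linear.

## Proofs

We use the following standard facts (Bochnak et al., 1998, in particular sections 2.8 and 3.3). A semi-algebraic set has the dimension of its Zariski closure. The polynomial image of an orthant has an irreducible Zariski closure, whose dimension is the generic rank of the Jacobian. Irreducibility is preserved by rational maps. A proper algebraic subset of an irreducible variety has smaller dimension.

The singular points of an irreducible variety form a proper algebraic subset. Near any other point the variety is an analytic manifold of the same dimension, and the gradients of generators of its ideal span the normal space. "Generic" means outside a proper algebraic subset.

**Lemma 1.** *Let $K\subseteq\mathbb R_{\ge0}^\Omega$ be a closed cone with $K^\circ\neq\emptyset$, and let $\Phi$ be an estimator.*

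*(a) If $\Phi$ is continuous at $u$, the maximizer for $u$ is unique. If all maximizers are unique, $\Phi$ is continuous.*

*(b) Let $\Phi$ be continuous, and suppose that near $p\in K^\circ$ the set $K$ lies in an analytic manifold $Z$. If $z\perp T_pZ$ and $1+z>0$, then $\Phi(p(1+z))=p$.*

*(c) If $\Phi$ is smooth, $K^\circ$ is a connected $C^1$ submanifold of $U$.*

*Proof.* (a) Let $q$ be a maximizer for $u$, and let $v$ be any vector. Adding the optimality inequalities at $u$ and $u+\varepsilon v$ gives

$$v\cdot\big(\log\Phi(u+\varepsilon v)-\log q\big)\ge0$$

for small $\varepsilon>0$. Let $\varepsilon\to0$. Since $v$ is arbitrary, $q=\Phi(u)$. Conversely, maximizers stay in a compact subset of $U$ when the data do, and limits of maximizers are maximizers. So uniqueness gives continuity.

(b) First, $\Phi$ is constant on the segment from any $v$ to $\Phi(v)$. Indeed, $\Phi(v)$ is optimal at both ends, $\ell$ is affine in the data, and maximizers are unique.

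Put $u_s=p(1+sz)$. In a chart of $Z$, the function $\ell(u_s,\cdot)$ is stationary at $p$. Its Hessian at $p$ is negative definite for $s=0$, and hence on a fixed ball around $p$ for all small $s$. Since $\Phi(u_s)\to p$, we get $\Phi(u_s)=p$ for small $s$. Thus $\{s\in[0,1]:\Phi(u_s)=p\}$ is an interval $[0,s^*]$ with $s^*>0$.

Suppose $s^*<1$ and write $u^*=u_{s^*}$. For small $\varepsilon>0$, the continuous map

$$v\mapsto u^*+\varepsilon\big(u^*-\Phi(v)\big)$$

sends a small closed ball around $u^*$ into itself. By Brouwer's theorem it has a fixed point $v$. Then $u^*$ lies between $v$ and $\Phi(v)$, so $\Phi(v)=\Phi(u^*)=p$. Hence $v=u_{(1+\varepsilon)s^*}$, contradicting the choice of $s^*$.

(c) The map $\Phi$ retracts $U$ onto $K^\circ$, so $K^\circ$ is connected. On $K^\circ$ the derivative $D\Phi$ is idempotent. Its rank equals its trace and is therefore a constant $k$. From $D\Phi(u)=D\Phi(\Phi(u))D\Phi(u)$, the rank is at most $k$ everywhere, and so it equals $k$ near $K^\circ$. By the constant rank theorem, $\Phi(O)$ is a submanifold for a suitable neighborhood $O$ of any $p\in K^\circ$. Finally, $K^\circ\cap O=\Phi(O)\cap O$. □

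Our induction needs a slightly larger class of cones. Call $K\subseteq\mathbb R^\Omega_{\ge0}$ *admissible* if it is a finite union of cones of SPTs over the same RVs, $K^\circ$ is dense in $K$, and the Zariski closure of $K$ is irreducible. The cone of a single SPT is admissible.

**Lemma 2.** *Let $K$ be admissible, of dimension $k$, with a continuous estimator. Suppose that $K$ contains a $k$-dimensional cone of an SPT whose root is a sum. For generic positive weights of this SPT, the column space $V$ of its Jacobian contains $\delta_x$ for every $x$ in the inherent supports of two children of the root.*

*Proof.* The cone of the SPT is Zariski dense in the Zariski closure $Z$ of $K$, so its support is all of $\Omega$. Write its output as $f_1+f_2$. Here $f_1$ is the weighted output of one child whose inherent support contains $x$, and $f_2$ is that of the remaining children. Since the network is a tree, $f_1$ and $f_2$ depend on disjoint sets of weights.

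Fix generic positive weights, and let $a,b$ be the values of $f_1,f_2$. Then $\dim V=k$, $b_x>0$, and $a+b$ is nonsingular in $Z$. So $p_t=ta+b$ is nonsingular for all but finitely many $t>0$. The map $tf_1+f_2$ takes values in $K$, and its Jacobian has the same column space $V$. Therefore $T_{p_t}Z=V$ for these $t$.

Let $z\perp V$ have all coordinates in $(-1,1)$. By Lemma 1(b),

$$\ell\big(p_t(1+z),p_t\big)\ge\ell\big(p_t(1+z),q\big)\qquad\text{for all }q\in K^\circ .$$

Let $t\to0$. With $0\log0=0$, we obtain

$$\ell\big(b(1+z),b\big)\ge\ell\big(b(1+z),q\big).$$

Concentrating the weights of $f_1$ on one induced tree for $x$ shows that $b+s\delta_x\in K$ for every $s\ge0$. By density, the last inequality holds for $q=b+s\delta_x$. The derivative of its right side at $s=0$ is $z_x$, so $z_x\le0$. The same argument applies to $-z$. Hence $z_x=0$ for all $z\perp V$, that is, $\delta_x\in V$. □

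**Proposition 1.** *If more than $d(\mathcal S)+1$ states are shared by children of the root sum of an SPT, some positive data have two ML distributions, and no estimator is continuous.*

*Proof.* If an estimator is continuous, Lemma 2 bounds the number of shared states by $\dim V\le d(\mathcal S)+1$. So none is continuous, and Lemma 1(a) gives data with two maximizers. □

A subspace of $\mathbb R^m\times\mathbb R^{m'}$ *splits* if it is a product of subspaces of the two factors. Equivalently, it is invariant under projection onto the first factor. A subspace splits exactly when its orthogonal complement does.

**Lemma 3.** *Let $N\subseteq\mathbb R^m\times\mathbb R^{m'}$ be a semi-algebraic $C^1$ submanifold of dimension $k$ with irreducible Zariski closure. If its tangent spaces split on a non-empty open subset of $N$, then every point has a neighborhood in $N$ that is a product of two $C^1$ submanifolds.*

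*Proof.* Every non-empty open subset of $N$ has dimension $k$ and is thus Zariski dense in $N$. Form a matrix from the gradients of generators of the ideal of $N$, together with their projections onto the first factor. On the given open set all these vectors are normal to $N$, so the rank is at most $m+m'-k$. This is a polynomial condition, so it holds on all of $N$.

At nonsingular points the gradients alone span the normal space, which therefore splits. These points are dense in $N$, and tangent spaces vary continuously. So all tangent spaces split.

Near a point with tangent space $T_1\times T_2$, write $N$ as

$$\big\{\big(s_1+F_1(s_1,s_2),\ s_2+F_2(s_1,s_2)\big)\big\},$$

where $s_i$ ranges over a ball in $T_i$ and $F_i\perp T_i$. Varying $s_1$ in a direction $v$ gives a tangent vector. By splitting, its second component $(0,\partial_1F_2\,v)$ is also tangent. That component projects to zero in $T_1\times T_2$, so it vanishes. Thus $F_2$ does not depend on $s_1$. Likewise $F_1$ does not depend on $s_2$. □

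**Theorem 1.** *An SPT has a smooth estimator if and only if it is equivalent to a selective SPT.*

*Proof.* Sufficiency is (1). For necessity, we show that every admissible cone $K$ with a smooth estimator $\Phi$ is the cone of a selective SPT. We use induction on $|\Omega|+n$. If $|\Omega|=1$, a product of indicators suffices. Assume $|\Omega|\ge2$.

By Lemma 1(c), $K^\circ$ is a $C^1$ manifold, of dimension $k=\dim K$. We claim that, for $u\in U$ and $p\in K^\circ$,

$$u/p-1\perp T_pK^\circ\quad\Longrightarrow\quad\Phi(u)=p.\tag{2}$$

At nonsingular points of the Zariski closure, this is Lemma 1(b). Such points are dense in $K^\circ$, so (2) follows everywhere by continuity of $\Phi$ and of the tangent spaces. In words, every stationary point of the likelihood on $K^\circ$ is the global maximizer.

One of the SPT cones whose union is $K$ has dimension $k$. Call it $K'$. It is Zariski dense in $K$ and has support $\Omega$. After skipping nodes with a single child, its root is a sum or a product with at least two children. In each case we define a manifold $N$ in a product $U_1\times U_2$.

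*Sum root.* If two children share a state $x$, let $A=\{x\}$. Otherwise let $A$ be the inherent support of one child. Put $B=\Omega\setminus A$, which is non-empty. Let $U_1,U_2$ be the positive orthants on $A,B$, and let $N=K^\circ$.

At generic positive weights, the parametrization of $K'$ is a submersion onto an open subset of $N$. The column space of its Jacobian is the tangent space there. This space splits: by Lemma 2 if $A=\{x\}$, and otherwise because the children have disjoint supports and disjoint weights.

*Product root.* Group the children into two parts, with scopes $\mathbf Y$ and $\mathbf Z$. Then $\Omega=\Omega_{\mathbf Y}\times\Omega_{\mathbf Z}$. The $2\times2$ minors expressing independence of $\mathbf Y$ and $\mathbf Z$ vanish on $K'$, and hence on $K$. So each distribution in $K$ is the product of its two marginals.

Let $U_1,U_2$ be the open probability simplices on $\Omega_{\mathbf Y},\Omega_{\mathbf Z}$. Let $N$ be the set of pairs of marginals of distributions in $K^\circ$. It is a $C^1$ manifold of dimension $k-1$ with irreducible Zariski closure. In $K'$ the two marginals depend on disjoint weights. So, as above, the tangent spaces of $N$ split on a non-empty open subset.

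*Separating the estimator.* In both cases we have a $C^1$ retraction $\varphi:U_1\times U_2\to N$ that maximizes

$$\ell(u_1,q_1)+\ell(u_2,q_2)$$

over $(q_1,q_2)\in N$. For a sum root it is $\Phi$. For a product root it is the pair of marginals of $\Phi(u_1\otimes u_2)$. By (2), $\varphi(u_1,u_2)$ is the only stationary point on $N$. In the product case, stationarity in the remaining radial direction of $K^\circ$ holds because data and distribution both have mass one.

Let $\varphi(u_1,u_2)=(a,b)$ and $\varphi(u_1,u_2')=(a',b')$, with $u_2'$ close to $u_2$. By Lemma 3, both points lie in a product neighborhood in $N$. This neighborhood contains $(a,b')$. The point $a$ is stationary for $u_1$ on the first factor, and $b'$ is stationary for $u_2'$ on the second. So $(a,b')$ is stationary for $(u_1,u_2')$, which forces $a'=a$.

Since $U_2$ is connected, the first component of $\varphi$ does not depend on $u_2$. By symmetry,

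$$\varphi(u_1,u_2)=\big(\varphi_1(u_1),\varphi_2(u_2)\big).$$

Taking images gives $N=N_1\times N_2$, where $N_i=\varphi_i(U_i)$. Let $K_i$ be the closed cone generated by $N_i$. Then $\varphi_i$ is a smooth estimator for $K_i$, after extending it by scaling in the product case. Moreover, $K=K_1\times K_2$ in the sum case, and $K=\{a\otimes b:a\in K_1,\ b\in K_2\}$ in the product case.

*Applying the induction hypothesis.* Each $K_i$ has a dense positive part and an irreducible Zariski closure. It remains to write it as a finite union of SPT cones.

In the product case, $K_i$ is a marginal of $K$. The marginal of an SPT cone is again an SPT cone, obtained by deleting the subtrees whose scopes are summed out.

In the sum case, $K_1$ consists of the vectors in $K$ that vanish on $B$. The support of an SPT's output depends only on which weights are zero. Take the trees whose cones make up $K$, delete sum edges in all possible ways, and discard nodes that become zero or unreachable. Then $K_1$ is the union of the cones of those resulting trees whose support lies in $A$. The same holds for $K_2$ and $B$.

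Both cones are therefore admissible, and each has a smaller value of $|\Omega|+n$. By induction they are cones of selective SPTs. We join these by a product node in the product case. In the sum case we join them by a sum node, which is selective because $A\cap B=\emptyset$. □

**Theorem 2.** *For an SPN, (1) having a rational estimator, (2) being log-linear, and (3) being equivalent to a selective SPN are equivalent.*

*Proof.* The implication $3\Rightarrow1$ is the count formula of section 2.

**$1\Rightarrow2$.** We work on the open subset of $U$ where the rational function $\Phi$ is defined. Maximizers are unique there by Lemma 1(a), so $\Phi(cu)=c\Phi(u)$ for $c>0$. The function $L(v)=\ell(v,\Phi(v))$ is at least $\ell(v,\Phi(u))$, with equality at $v=u$. Thus $\nabla L=\log\Phi$, and the Jacobian $H$ of $\log\Phi$ is symmetric.

*Linear factors (Huh, 2014).* Write $\Phi_x=\lambda_x\prod_iF_i^{h_i(x)}$, with pairwise non-proportional irreducible homogeneous polynomials $F_i$ and non-zero vectors $h_i\in\mathbb Z^\Omega$. Symmetry of $H$ says

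$$\sum_i\frac{h_i(x)\,\partial_yF_i-h_i(y)\,\partial_xF_i}{F_i}=0 .$$

Each $F_i$ must divide its own numerator, which has smaller degree and so vanishes. Hence $\nabla F_i$ is everywhere parallel to $h_i$, and $F_i$ is a polynomial in $h_i\cdot u$. Being homogeneous and irreducible, it is a multiple of $h_i\cdot u$. After adjusting the constants,

$$\Phi_x(u)=\lambda_x\prod_i(h_i\cdot u)^{h_i(x)},\tag{3}$$

with pairwise non-proportional $h_i$.

*The estimator preserves these linear forms.* Let $s(x)=\sum_X\log\tau_{X,x_X}$ for positive numbers $\tau_{X,k}$. Multiplying each indicator by its $\tau$ can be absorbed into the nearest sum edges above it, so $e^{ts}K=K$ for all real $t$. Optimality along the curve $e^{ts}\Phi(u)$ gives $s\cdot\Phi(u)=s\cdot u$. Differentiating in $u$ and using symmetry yields

$$H(u)\big(s\,\Phi(u)\big)=s .$$

Fix a generic $u$, and put $p=\Phi(u)$ and $r=u-p$. Follow the flow $\dot v=s\,\Phi(v)$ from $v(0)=u$. Along it, $\log\Phi(v)$ has derivative $s$. Hence $\Phi(v(t))=e^{ts}p$, and integration gives $v(t)=r+e^{ts}p$. For $\tau$ near $1$ the flow exists up to time one, so

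$$\Phi(r+e^sp)=e^sp .$$

Write $\tau^x=\prod_X\tau_{X,x_X}$. Substituting in (3) gives an identity of rational functions of $\tau$:

$$p_x\tau^x=\lambda_x\prod_i\big(P_i(\tau)+c_i\big)^{h_i(x)},\qquad P_i=\sum_y h_i(y)\,p_y\tau^y,\quad c_i=h_i\cdot r .$$

The $P_i$ are non-zero, pairwise non-proportional, and homogeneous of degree $n$. They have degree at most one in each indeterminate.

Suppose $c_i\ne0$. Then $P_i+c_i$ is irreducible. Indeed, two non-constant factors would use disjoint indeterminates and both have constant terms. Their non-constant monomials would then occur in $P_i$ and have degree $n$, giving the product degree $2n$.

Now choose $x$ with $h_i(x)\ne0$. The polynomial $P_i+c_i$ does not divide $\tau^x$, so it divides some $P_j+c_j$ with $j\neq i$. Both have degree $n$, so $P_i$ and $P_j$ are proportional, a contradiction. Thus all $c_i$ vanish. In other words, $\Phi(u)-u\perp W$, where $W$ is the span of the $h_i$.

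*Identifying the model.* By (3), on a small ball $\Phi$ takes values in a log-linear family $E=p\,e^W$. By Birch's theorem (Birch, 1963), each $u\in U$ has a unique $\Psi(u)\in E$ with $\Psi(u)-u\perp W$. The implicit function theorem shows that $\Psi$ is analytic on $U$. We have $\Phi=\Psi$ on the ball, and hence wherever the rational function is defined.

By continuity, $\Psi$ is an estimator for $K$ on all of $U$. Its image is both $E$ and $K^\circ$, so the model is log-linear.

**$2\Rightarrow3$.** Call a sum node *forced* for $x$ if it lies in every induced tree for $x$. The root is always forced. Cut each induced tree for $x$ at its forced nodes. The *piece* at a forced node $\mathsf S$ runs from $\mathsf S$ down to its *ends*, which are leaves or the next forced nodes.

Two nodes of an induced tree with intersecting scopes lie on one branch. Hence one is below the other in the tree exactly when it is a descendant in the network. The ends of the piece at $\mathsf S$ are therefore the same in all trees for $x$, and pieces at different forced nodes can be chosen independently. This gives

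$$f_x=\prod_{\mathsf S\text{ forced for }x}\phi_{\mathsf S,x},$$

where $\phi_{\mathsf S,x}$ is the sum of the weight monomials of the possible pieces at $\mathsf S$. We call these polynomials the *modules* of $x$. A module determines its top node and its ends, since any of its monomials does.

*Modules are irreducible.* Suppose $\phi_{\mathsf S,x}=FG$ with both factors non-constant. They use disjoint weights, and the pieces correspond to all pairs of a monomial of $F$ and a monomial of $G$. Two edges of one sum node never occur together. So all occurring edges of a given sum node belong to the same factor. Say that $\mathsf S$ belongs to $F$.

Choose a node $\mathsf S'$ belonging to $G$ with no proper ancestor belonging to $G$. It lies inside a piece, so it is not forced. Whether a piece reaches $\mathsf S'$ depends only on its monomial in $F$. Whether it uses an edge of $\mathsf S'$ depends only on its monomial in $G$. These are the same event, so the event holds for all pieces or for none. It holds for some piece. Hence $\mathsf S'$ is forced, a contradiction.

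*Modules act as free weights.* Let $\log K^\circ=c+W$, and let $m_\phi\in\{0,1\}^\Omega$ indicate the states having module $\phi$. For $v\perp W$ and all positive weights,

$$\sum_\phi(v\cdot m_\phi)\log\phi(w)=v\cdot c .$$

Logarithms of non-proportional irreducible polynomials are linearly independent modulo constants, as one sees by differentiating and comparing poles. So $v\cdot m_\phi=0$ for all $\phi$, and $v\cdot c=0$. Thus $\log K^\circ=W$, and $W$ contains every $m_\phi$.

For arbitrary positive numbers $\xi_\phi$, the vector

$$g_x(\xi)=\prod_{\phi\text{ module of }x}\xi_\phi$$

therefore lies in $K$. Conversely, $f(w)$ has this form for every positive $w$. So $K$ is the closure of the set of vectors $g(\xi)$.

*The selective network.* Build $\mathcal S^*$ from the sum nodes that are forced for some state. Give each such node one child for each module with that top node, namely the product of the module's ends, with weight $\xi_\phi$. This network is acyclic, complete and decomposable. The modules of $x$ form an induced tree of $\mathcal S^*$, with state $x$ and weight $g_x(\xi)$. We call this tree *canonical*, and show that $\mathcal S^*$ has no other induced trees.

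Let $\mathsf S$ be forced for both $x$ and $y$. Write $f_x=O_xI_x$, where $I_x$ collects the modules at and below $\mathsf S$, and likewise $f_y=O_yI_y$. Let $x'$ and $y'$ arise from $x$ and $y$ by exchanging their values on the scope of $\mathsf S$. Exchanging subtrees at $\mathsf S$ shows that, coefficientwise,

$$f_{x'}\ge O_xI_y,\qquad f_{y'}\ge O_yI_x .\tag{4}$$

Hence $\log q_{x'}+\log q_{y'}-\log q_x-\log q_y\ge0$ on $K^\circ$. A linear function that is non-negative on the linear space $W$ vanishes there. So both inequalities in (4) are equalities. By unique factorization, the modules of $x'$ are those in $O_x$ together with those in $I_y$. Canonical trees are therefore closed under exchanging subtrees at a common sum node.

We now show, from the bottom up, that every induced subtree of $\mathcal S^*$ rooted at a sum node occurs in a canonical tree. Its top module occurs in some canonical tree. By induction, so does each of its subtrees at the ends of that module. Exchanging these in one at a time proves the claim.

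At the root, the claim says that every induced tree is canonical. So $\mathcal S^*$ computes $g(\xi)$, and its cone is $K$. It is selective, because overlapping children of a sum node would give two induced trees for one state. □

**Corollary 1.** *Some distributions $P_n$ with SPNs of polynomial size need $2^{\Omega(\sqrt n)}$ free weights in every SPN with a rational estimator and in every SPT with a smooth estimator.*

*Proof.* Turn the DNNF for the Sauerhoff function into an SPN with uniform weights, inserting uniform distributions for missing RVs to make it complete. This has polynomial size. Let $P_n$ be its distribution.

Suppose a network as in the statement has $d$ free weights and contains $P_n$ in its model. By Theorem 1 or 2, so does a selective SPN with at most $d$ free weights. Remove nodes with a single child and collapse chains of products. At most $2d$ sum edges remain, and at most $2d+1$ products, each with at most $n$ children.

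Choose weights representing $P_n$, delete the edges of weight zero, and read sums as disjunctions and products as conjunctions. The result is a deterministic DNNF of size $O(n(d+1))$ for the Sauerhoff function. Hence $d\ge2^{\Omega(\sqrt n)}$. □
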